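\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\PDB}{\mathsf{PDB}}
\newcommand{\TI}{\mathsf{TI}}
\newcommand{\BID}{\mathsf{BID}}
\newcommand{\FO}{\mathsf{FO}}
\newcommand{\UCQ}{\mathsf{UCQ}}
\newcommand{\CQ}{\mathsf{CQ}}
\newcommand{\sjfCQ}{\mathsf{sjfCQ}}
\newcommand{\NN}{\mathbb{N}}
\DeclareMathOperator{\adom}{adom}

\title{A Simpler Proof of the Classification of Views over\\
Countable Probabilistic Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carmeli, Grohe, Lindner and Standke compared the classes of countable
probabilistic databases that arise as views over tuple-independent and
block-independent disjoint databases. They proved that first-order views
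have the same power over both kinds, and gain nothing from first-order
conditioning. They also determined all inclusions between the classes
obtained from conjunctive queries, self-join free conjunctive queries and
unions of conjunctive queries.

We give a simpler, self-contained proof of this classification.
Conditioning is achieved by repeating one step, which exchanges a fixed
amount of a point mass for the same amount of the target distribution. The
two separations that depend on the values of probabilities both follow from
a union bound over pairs of facts. Directed cycles separate first-order
views from unions of conjunctive queries, so no general criterion for
representability is needed.
\end{abstract}

\section{Introduction}

A probabilistic database (PDB) is a probability distribution on finite
database instances. In a \emph{tuple-independent} PDB, each fact is included
or left out independently of the others. In a \emph{block-independent
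disjoint} PDB, the facts are grouped into blocks, and each block
independently contributes at most one fact. We write $\TI$ and $\BID$ for
these two classes. First-order views over $\TI$ produce all PDBs with
finitely many possible worlds \cite{SORK}, but not all PDBs with countably
many \cite{GL}.

Carmeli, Grohe, Lindner and Standke \cite{CGLS} worked out how the classes
of views compare in the countable setting. At the centre of their work are
the equalities
\[
  \FO(\TI)=\FO(\TI\mid\FO)=\FO(\BID),
\]
where $\TI\mid\FO$ stands for tuple-independent PDBs conditioned on a
first-order sentence of positive probability
\cite[Theorems~4.1 and~5.13]{CGLS}. Their full classification
\cite[Theorem~7.15]{CGLS} consists of these equalities and the Hasse diagram
in Figure~\ref{fig:hasse}. We prove it with no additional assumptions
(Theorem~\ref{thm:main}). The proof is simpler in three places.

\emph{Conditioning.} The original proof removes one world from the
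condition, forms a product of many copies of the database, and computes the
distribution of the first copy that satisfies the modified condition. This
distribution deliberately overshoots the target, and a second construction
corrects it. We instead walk along the line segment from a point mass to the
target, in equal steps. Every step applies the same view, and verifying it
amounts to multiplying three probabilities. There is no modified condition,
no first-success distribution, no correction stage and no degenerate case.

\emph{Lower bounds.} In \cite{CGLS}, the separation of $\UCQ(\TI)$ from
$\CQ(\BID)$ uses inclusion--exclusion, infinite products and a Weierstrass
inequality. The separation of $\PDB$ from $\FO(\TI)$ is quoted from
\cite{GL}, and is strengthened to PDBs with finite size moments by counting
minimal edge covers of hypergraphs. We obtain both separations, including
the strengthening, from one observation: if an event of probability $n^{-2}$
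requires two facts from a set, then the marginals in that set sum to at
least $n^{-1}$.

\emph{Monotone views.} The original separation of $\FO(\TI)$ from
$\UCQ(\BID)$ depends on a general sufficient criterion for representability,
and on a further lemma that fits suitable probabilities to any family of
worlds. We condition a random directed graph on being nonempty and having no
sink. This removes both results from the proof of the classification.

The necessary condition on size moments and the sufficient criterion of
\cite{CGLS} are of independent interest. Since our tools give them quickly,
we include their proofs as well.

\paragraph{Related Work}
The only earlier proof of the classification that we know is that of
\cite{CGLS}, and we keep several of its ideas. These are the use of
independent samples together with one hard-coded world, the marginals used
to simulate blocks, the random matchings of Section~\ref{sec:fragments}, and
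the arguments about worlds based on monotonicity or on the absence of
self-joins. Monotonicity was used in this way for finite PDBs in
\cite{SORK}.

Avoiding a rejection loop by giving the rejected mass to a simple
distribution is the idea of the acceptance-complement method of Kronmal and
Peterson \cite{KP}. Greaves \cite[Proposition~8]{Greaves} has a version in
which finitely many atoms receive this mass. Describing conditioned
tuple-independent databases by products of odds is standard; see Jha and
Suciu \cite{JS}. Our union bound is the classical factorial moment bound.

\paragraph{Paper Outline}
Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:limits}
contains the union bound. Section~\ref{sec:cond} proves closure under
conditioning, which Section~\ref{sec:power} applies to blocks.
Section~\ref{sec:fragments} treats the fragments and completes the
classification. Sections~\ref{sec:moments} and~\ref{sec:criterion} are not
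needed for it.

\section{Preliminaries}\label{sec:prelim}

\subsection{Instances and Views}

The universe is countably infinite, and we take it to be $\NN$. A
\emph{schema} is a finite set of relation symbols, and an \emph{instance} is
a finite set of facts $R(a_1,\dots,a_k)$ over a schema. We write $\adom(D)$
for the set of elements occurring in an instance $D$, and $\adom(\Phi)$ for
the set of constants in a formula or view $\Phi$. Formulas may contain
equalities and constants. When $\Phi$ is evaluated on $D$, all its variables
range over $\adom(D)\cup\adom(\Phi)$. An \emph{$\FO$-view} has one
first-order formula for each output relation, so
\begin{equation}\label{eq:adom}
  \adom(\Phi(D))\subseteq\adom(D)\cup\adom(\Phi).
\end{equation}

The fragment $\UCQ$ builds formulas from atoms with $\exists,\wedge,\vee$,
and $\CQ$ with $\exists,\wedge$ only. In $\sjfCQ$, moreover, no relation
symbol occurs twice in a formula. Views in these fragments are
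\emph{monotone}: $D\subseteq D'$ implies $\Phi(D)\subseteq\Phi(D')$.

For a formula $\Phi$ over a schema $\tau$, the property ``$z$ occurs in a
$\tau$-fact or is a constant of $\Phi$'' is first-order. Restricting every
free and bound variable of $\Phi$ by this property gives an equivalent
formula whose answers are unaffected by further relations or elements. We
always do this before using a formula inside another one. In particular,
$\FO$-views compose by substitution.

\subsection{Probabilistic Databases}

We treat a PDB as a random instance $X$ over a fixed schema, and identify
random instances with the same distribution. The class of all PDBs is
$\PDB$. The \emph{worlds} of $X$ are the instances of positive probability.
If $\varphi$ is a first-order sentence with $\Pr[X\models\varphi]>0$, then
$X\mid\varphi$ is $X$ conditioned on $\varphi$. The class $\TI\mid\FO$
consists of all such PDBs with $X\in\TI$. For a class $\mathsf V$ of views
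and a class $\mathsf D$ of PDBs, $\mathsf V(\mathsf D)$ consists of all
$\Phi(X)$ with $\Phi\in\mathsf V$ and $X\in\mathsf D$. We call the members
of $\FO(\TI)$ \emph{representable}.

For a random instance $I$, put $p_f=\Pr[f\in I]$ and
$p(F)=\sum_{f\in F}p_f$. We have $I\in\BID$ if the facts with $p_f>0$ can be
partitioned into blocks $B$ such that the sets $I\cap B$ are independent and
almost surely have at most one element each. We have $I\in\TI$ if the blocks
can be taken to be singletons. By the two Borel--Cantelli lemmas, prescribed
blocks and marginals with $p(B)\le1$ yield an almost surely finite set, and
hence a PDB, if and only if
\begin{equation}\label{eq:sum}
  \sum_f p_f<\infty
\end{equation}
(see also \cite[Theorems~4.8 and~4.15]{GL}).

Let $I\in\BID$. A block is \emph{full} if $p(B)=1$; by \eqref{eq:sum}, only
finitely many blocks are full. A finite subset of the union of the blocks is
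\emph{admissible} if it meets each block at most once and each full block
exactly once. Put $\rho_B=1$ for full blocks and $\rho_B=1-p(B)$ for the
others. These numbers lie in $(0,1]$ and $\sum_B(1-\rho_B)<\infty$, so
$Z=\prod_B\rho_B$ is positive. If $B(f)$ denotes the block of $f$, then for
admissible $D$,
\begin{equation}\label{eq:product}
  \Pr[I=D]=\prod_{f\in D}p_f\prod_{B:\,B\cap D=\emptyset}\rho_B
          =Z\prod_{f\in D}\frac{p_f}{\rho_{B(f)}}.
\end{equation}
Thus the worlds of $I$ are exactly the admissible sets.

A fixed instance is in $\TI$, with all marginals equal to $1$. So is a
biased coin, encoded by the presence of one fact. Such ingredients can be
combined freely.

\begin{lemma}\label{lem:compose}
Let $X_1,\dots,X_k$ be independent representable PDBs over disjoint schemas,
and let $\Phi$ be an $\FO$-view. Then $\Phi(X_1\cup\dots\cup X_k)$ is
representable.
\end{lemma}

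\begin{proof}
Write $X_i=\Phi_i(I_i)$, where the $I_i\in\TI$ are independent and have
disjoint schemas. Their union is in $\TI$. Substitute the formulas of the
$\Phi_i$ for the relational atoms of $\Phi$.
\end{proof}

\section{Limits of Representability}\label{sec:limits}

\subsection{A Union Bound}

The classification uses the following bound only for $m=2$.

\begin{lemma}\label{lem:union}
For $I\in\BID$, a set $F$ of facts and an integer $m\ge1$,
\[
  \Pr\bigl[\,|I\cap F|\ge m\,\bigr]\le p(F)^m/m!.
\]
\end{lemma}

\begin{proof}
Any $m$ distinct facts occur together with probability either $0$ or the
product of their marginals. Sum over the $m$-element subsets of $F$. Each of
them contributes $m!$ terms to the expansion of $p(F)^m$.
\end{proof}

We say that $X$ has \emph{finite size moments} if
$\mathrm E[|X|^k]<\infty$ for every $k\ge1$. The next result is
\cite[Theorem~3.9]{CGLS}, and the example is essentially the one used there.

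\begin{theorem}\label{thm:notall}
Some PDB with finite size moments is not representable.
\end{theorem}

\begin{proof}
Take pairwise disjoint instances $D_1,D_2,\dots$ over one unary relation,
with $|D_n|=\lceil\log_2(n+1)\rceil$, and let $\Pr[X=D_n]=6/(\pi n)^2$. The
size moments are finite because $\sum_n(\log n)^k/n^2$ converges for every
$k$.

Suppose that $X=\Phi(I)$ with $I\in\TI$, and let $r\ge1$ bound the arities
in the schema of $I$. Let $F_n$ be the set of facts over that schema which
mention an element of $\adom(D_n)$. A fact lies in at most $r$ of these
sets, so $\sum_np(F_n)<\infty$ by \eqref{eq:sum}.

For all large $n$, the set $\adom(D_n)$ has more than $r$ elements and
contains no constant of $\Phi$. By \eqref{eq:adom}, $\Phi(I)=D_n$ then
requires two facts from $F_n$. Lemma~\ref{lem:union} gives
$p(F_n)\ge\sqrt6/(\pi n)$, which is not summable.
\end{proof}

\subsection{Size Moments}\label{sec:moments}

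The same bound yields the necessary condition of
\cite[Proposition~3.7]{CGLS}.

\begin{proposition}
Every representable PDB has finite size moments.
\end{proposition}

\begin{proof}
Let the PDB be $\Phi(I)$ with $I\in\TI$, and put $\lambda=\sum_fp_f$. By
\eqref{eq:adom}, $|\Phi(I)|$ is bounded by a polynomial in $|I|$. By
Lemma~\ref{lem:union}, $\Pr[|I|=m]\le\lambda^m/m!$, so every polynomial in
$|I|$ has finite expectation.
\end{proof}

\section{Conditioning by Interpolation}\label{sec:cond}

This section contains the main step of the classification.

\begin{theorem}\label{thm:cond}
Let $Y$ be representable and let $\varphi$ be a first-order sentence with
$\Pr[Y\models\varphi]>0$. Then $Y\mid\varphi$ is representable.
Consequently, $\FO(\TI\mid\FO)=\FO(\TI)$.
\end{theorem}

We begin with all the mass on one world $D_0$ of the target distribution.
Each step takes a little mass from $D_0$ and spreads it according to the
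target. Since the target itself gives $D_0$ positive probability, the supply
at $D_0$ stays bounded away from zero, and the steps need not shrink.

\begin{proof}
Let $q=\Pr[Y\models\varphi]$ and let $\mu$ be the distribution of
$Y\mid\varphi$. Fix an instance $D_0$ with $\mu(D_0)>0$, let $\delta$ be the
point mass at $D_0$, and choose an integer $n\ge1/(q\,\mu(D_0))$. We show by
induction that
\[
  \mu_j=\Bigl(1-\frac jn\Bigr)\delta+\frac jn\,\mu
\]
is representable for $j=0,\dots,n$. This suffices, as $\mu_n=\mu$. The
distribution $\mu_0=\delta$ is in $\TI$.

Let $j<n$, and let $X$ be representable with distribution $\mu_j$,
independent of $Y$. Toss an independent coin that shows heads with
probability $1/(nq\,\mu_j(D_0))$. This number is at most $1$, because
$\mu_j(D_0)\ge\mu(D_0)$. The event
\[
  A=\{\,X=D_0,\ Y\models\varphi,\ \text{the coin shows heads}\,\}
\]
has probability $1/n$. Put $X'=Y$ on $A$, and $X'=X$ outside $A$. Given $A$,
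the distribution of $X$ is $\delta$ and that of $Y$ is $\mu$. Hence $X'$ has
distribution
\[
  \mu_j-\tfrac1n\,\delta+\tfrac1n\,\mu=\mu_{j+1}.
\]

It remains to define $X'$ by a view. Use separate copies $R^X$ and $R^Y$ of
each relation symbol $R$. As $D_0$ is finite, $X=D_0$ is expressed by the
sentence
\[
  \bigwedge_R\forall\bar x\,\Bigl(R^X(\bar x)\leftrightarrow
     \bigvee_{R(\bar a)\in D_0}\bar x=\bar a\Bigr).
\]
So $A$ is expressed by a first-order sentence $\alpha$, and the relation $R$
of $X'$ is defined by
$(\alpha\wedge R^Y(\bar x))\vee(\neg\alpha\wedge R^X(\bar x))$. By
Lemma~\ref{lem:compose}, $X'$ is representable. This completes the
induction.

In particular, $\TI\subseteq\TI\mid\FO\subseteq\FO(\TI)$. Applying
$\FO$-views gives the last assertion.
\end{proof}

\section{Representations from Weights}\label{sec:power}

We apply Theorem~\ref{thm:cond} in a form that makes it unnecessary to
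compute normalizing constants.

\begin{lemma}\label{lem:weights}
Let $F$ be a set of facts over one schema, with weights $w_f>0$ of finite
sum. Let $\mathcal K$ be the family of finite subsets of $F$ that satisfy a
given first-order sentence, and assume $\mathcal K\ne\emptyset$. Then there
is a representable PDB with worlds $\mathcal K$ in which the probability of
$J\in\mathcal K$ is proportional to $\prod_{f\in J}w_f$.
\end{lemma}

\begin{proof}
The marginals $w_f/(1+w_f)$ satisfy \eqref{eq:sum}. The resulting
tuple-independent PDB gives each finite $J\subseteq F$ the probability
$\prod_{f\in J}w_f\big/\prod_{f\in F}(1+w_f)$. Condition it on the sentence
and apply Theorem~\ref{thm:cond}.
\end{proof}

\subsection{Independent Blocks}

The weights below are the odds of the marginals chosen in
\cite[Lemma~5.11]{CGLS}. Reading them off from \eqref{eq:product} replaces
the block-by-block case analysis given there.

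\begin{theorem}\label{thm:bid}
$\FO(\BID)=\FO(\TI)$.
\end{theorem}

\begin{proof}
It suffices to represent each $I\in\BID$. Number the blocks, and append to
each fact the number of its block. Admissibility is now first-order: no two
distinct facts have the same last entry, and each of the finitely many
numbers of full blocks occurs as a last entry. The weights
$w_f=p_f/\rho_{B(f)}$ have finite sum, since $w_f\le p_f/Z$. Apply
Lemma~\ref{lem:weights} and project away the block numbers. By
\eqref{eq:product}, the resulting distribution is proportional to that of
$I$, and therefore equal to it.
\end{proof}

\subsection{A Sufficient Criterion}\label{sec:criterion}

Lemma~\ref{lem:weights} also gives \cite[Theorem~5.5]{CGLS}. As in the
original proof, we cut each world into linked pieces of bounded size.

\begin{theorem}
Let $X$ be a PDB and write $P(D)=\Pr[X=D]$. If
$\sum_{D\ne\emptyset}|D|\,P(D)^{c/|D|}<\infty$ for some integer $c\ge1$,
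then $X$ is representable.
\end{theorem}

\begin{proof}
Give each world $D$ its own number $\#D$, and put
$m_D=\max\{1,\lfloor|D|/c\rfloor\}$. Since $|D|\le2c\,m_D$, we can split $D$
into $m_D$ pieces of at most $2c$ facts each. Encode the $j$th piece as a
tuple $\bar u_{D,j}$ with $2c$ slots of a fixed length. A slot holds a tag,
which names a relation symbol or says ``unused'', followed by the arguments,
padded with zeros. Let $F$ consist of the facts
\[
  S\bigl(\#D,\ j,\ (j+1)\bmod m_D,\ \bar u_{D,j}\bigr)
  \qquad(0\le j<m_D),
\]
and give each fact belonging to $D$ the weight $P(D)^{1/m_D}$. The total
weight is
\[
  \sum_Dm_D\,P(D)^{1/m_D}\le1+\sum_{|D|\ge c}|D|\,P(D)^{c/|D|}<\infty.
\]
Use the sentence saying that $S$ is nonempty, that all first entries agree,
and that every third entry also occurs as a second entry. A subset of $F$
satisfies it exactly when it consists of all $m_D$ facts of a single world
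$D$. The product of their weights is $P(D)$. Apply Lemma~\ref{lem:weights},
and recover $D$ by a view that takes the union over the $2c$ slots.
\end{proof}

\section{Separating the Fragments}\label{sec:fragments}

\subsection{Two Finite Examples}

The first two separations already occur for finite PDBs; compare
\cite[Proposition~6.5 and Example~7.2]{CGLS}.

\begin{lemma}\label{lem:finite}
$\BID\not\subseteq\UCQ(\TI)$ and $\sjfCQ(\TI)\not\subseteq\BID$.
\end{lemma}

\begin{proof}
The worlds of a tuple-independent PDB are closed under finite unions. In a
monotone image, any two worlds are therefore contained in a common world.
This fails for a single block with two facts of probability $1/2$.

Next, let $R(1)$ and $R(2)$ be certain, and let $S(0)$ have probability
$1/2$. The query $R(x)\wedge S(0)$ has two possible answers, each of
probability $1/2$. Their joint probability is $1/2$, whereas membership in
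$\BID$ would make it $0$ or $1/4$.
\end{proof}

\subsection{Random Matchings}

We use the examples of \cite[Lemmas~7.12 and~7.13]{CGLS}. Fix distinct
elements $a_1,b_1,a_2,b_2,\dots$. For $k\in\{2,4\}$, let $G_k$ be the PDB
that, independently for each $n\ge1$, contains both $E(a_n,b_n)$ and
$E(b_n,a_n)$ with probability $n^{-k}$, and otherwise contains neither.

\begin{lemma}\label{lem:matchings}
$G_2\in\UCQ(\TI)\setminus\CQ(\BID)$ and
$G_4\in\CQ(\TI)\setminus\sjfCQ(\BID)$.
\end{lemma}

\begin{proof}
Take independent facts $E(a_n,b_n)$ of probability $n^{-2}$. The query
$E(x,y)\vee E(y,x)$ produces $G_2$. If we add independent facts $E(b_n,a_n)$
of probability $n^{-2}$, then $E(x,y)\wedge E(y,x)$ produces $G_4$.

Now suppose that $G_k=\Phi(I)$, with $I\in\BID$ and $\Phi(x,y)$ a
conjunctive query. The equalities in $\Phi$ cannot identify $x$ with $y$, as
$G_k$ has no loops. They cannot identify $x$ with a constant, as $x$ takes
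infinitely many values. Moreover, $x$ or a variable identified with it
occurs in a relational atom, since otherwise an answer $(a,b)$ would give an
answer $(b,b)$. The same holds for $y$. After substituting equals for
equals, we may thus assume that $\Phi$ is an existentially quantified
conjunction of relational atoms, and that $x$ and $y$ both occur in it. This
introduces no self-join.

Fix an atom containing $x$, say with relation symbol $S$ and with $x$ in
position $i$. Let $F_a$ be the set of $S$-facts whose $i$th entry is $a$.
The sets $F_a$ are disjoint, so
\begin{equation}\label{eq:Fa}
  \sum_a p(F_a)<\infty,
\end{equation}
and every answer $(a,b)$ requires a fact from $F_a$.

Let $k=2$. The $n$th pair of edges requires two facts from
$F_{a_n}\cup F_{b_n}$. Lemma~\ref{lem:union} gives
$p(F_{a_n})+p(F_{b_n})\ge1/n$, contradicting \eqref{eq:Fa}.

Let $k=4$, and let $\Phi$ be self-join free. By \eqref{eq:Fa}, there is an
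$n$ with $p(F_{a_n})<1$. Choose a world of $I$ with the answer $(b_n,a_n)$,
and let $W$ be the set of facts used by one assignment witnessing it. The
only $S$-fact of $W$ lies in $F_{b_n}$, so $W$ avoids $F_{a_n}$. No full
block is contained in $F_{a_n}$. Hence we can extend $W$ to an admissible
set by adding a fact outside $F_{a_n}$ from each full block that $W$ misses.
This world has the answer $(b_n,a_n)$ but not $(a_n,b_n)$, which is
impossible in $G_4$.
\end{proof}

\subsection{Directed Cycles}

As in \cite[Proposition~7.14]{CGLS}, the obstruction is that the minimal
worlds of a PDB in $\UCQ(\BID)$ have bounded size. Conditioning directly
supplies a PDB without this property.

\begin{lemma}\label{lem:cycles}
$\TI\mid\FO\not\subseteq\UCQ(\BID)$.
\end{lemma}

\begin{proof}
Take independent edges $E(i,j)$ of probability $2^{-i-j}$, for $i,j\ge1$.
Let $X$ be this PDB conditioned on
\[
  \exists x\exists y\,E(x,y)\ \wedge\
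  \forall x\forall y\,\bigl(E(x,y)\to\exists z\,E(y,z)\bigr).
\]
Every directed cycle on positive integers is an inclusion-minimal world of
$X$.

Suppose that $X=\Phi(I)$, where $\Phi$ is a $\UCQ$-view and $I\in\BID$ has
$m$ full blocks and arities at most $r$. Write a cycle $C$ as $\Phi(J)$ for
a world $J$ of $I$. The $m$ facts of $J$ in full blocks form a world $J_0$.
By monotonicity, $\Phi(J_0)$ is a world of $X$ contained in $C$, so it
equals $C$. By \eqref{eq:adom}, $C$ has at most $rm+|\adom(\Phi)|$ vertices.
This fails for long cycles.
\end{proof}

\subsection{The Classification}

\begin{figure}[ht]
\[
\setlength{\arraycolsep}{3pt}
\begin{array}{ccccccccccc}
\BID&\to&\sjfCQ(\BID)&\to&\CQ(\BID)&\to&\UCQ(\BID)&\to&\FO(\TI)&\to&\PDB\\[3pt]
\uparrow&&\uparrow&&\uparrow&&\uparrow\\[3pt]
\TI&\to&\sjfCQ(\TI)&\to&\CQ(\TI)&\to&\UCQ(\TI)
\end{array}
\]
\caption{Classes of countable PDBs. Each arrow points to the larger class.}
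\label{fig:hasse}
\end{figure}

\begin{theorem}[Carmeli, Grohe, Lindner and Standke]\label{thm:main}
For PDBs over a countably infinite universe,
\[
  \FO(\TI)=\FO(\TI\mid\FO)=\FO(\BID).
\]
One class in Figure~\ref{fig:hasse} is contained in another if and only if a
directed path leads from the first to the second. In particular, every arrow
is a proper inclusion.
\end{theorem}

\begin{proof}
The equalities are Theorems~\ref{thm:cond} and~\ref{thm:bid}. Given these,
every arrow is an inclusion by definition. The last two arrows of the upper
row are proper by Lemma~\ref{lem:cycles} and Theorem~\ref{thm:notall}.

It remains to compare the eight classes in the first four columns. No upper
class is contained in a lower one, since $\BID\not\subseteq\UCQ(\TI)$ by
Lemma~\ref{lem:finite}. No class is contained in a class of a column further
to the left, since Lemmas~\ref{lem:finite} and~\ref{lem:matchings} give
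\[
  \sjfCQ(\TI)\not\subseteq\BID,\qquad
  \CQ(\TI)\not\subseteq\sjfCQ(\BID),\qquad
  \UCQ(\TI)\not\subseteq\CQ(\BID).\qedhere
\]
\end{proof}

\section{Concluding Remarks}

The equalities in the classification come from one interpolation step and
the product formula \eqref{eq:product}. The separations come from the
description of worlds as admissible sets, together with a union bound over
pairs.

The proof of Theorem~\ref{thm:cond} uses tuple-independence only to obtain
fixed instances, biased coins and Lemma~\ref{lem:compose}. It therefore
shows that any class of countable PDBs that contains fixed instances and
biased coins, and is closed under first-order views of finitely many
independent members, is closed under first-order conditioning. We have not
addressed the problem, left open in \cite{CGLS}, of characterizing
$\FO(\TI)$ exactly.

\begin{thebibliography}{9}

\bibitem{CGLS}
N.~Carmeli, M.~Grohe, P.~Lindner and C.~Standke.
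Tuple-independent representations of infinite probabilistic databases.
In \emph{Proc.\ PODS}, 2021. Extended version: arXiv:2008.09511. Statement
numbers refer to the extended version of April 2022.

\bibitem{Greaves}
D.~Greaves.
Extended one-liners for the gamma, Poisson, and binomial distributions.
arXiv:2609.11539, 2026.

\bibitem{GL}
M.~Grohe and P.~Lindner.
Probabilistic databases with an infinite open-world assumption.
In \emph{Proc.\ PODS}, 2019. arXiv:1807.00607.

\bibitem{JS}
A.~Jha and D.~Suciu.
Probabilistic databases with MarkoViews.
\emph{Proc.\ VLDB Endowment} 5(11), 2012. arXiv:1208.0079.

\bibitem{KP}
R.~A. Kronmal and A.~V. Peterson, Jr.
A variant of the acceptance-rejection method for computer generation of
random variables.
\emph{J.\ Amer.\ Statist.\ Assoc.} 76(374):446--451, 1981.

\bibitem{SORK}
D.~Suciu, D.~Olteanu, C.~R\'e and C.~Koch.
\emph{Probabilistic Databases}. Morgan \& Claypool, 2011.

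\end{thebibliography}

\end{document}
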